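# A (9/4 + ε)-Approximation Algorithm for Data Placement in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data placement problem of Baev and Rajaraman, copies of uniform-length objects are stored at nodes of bounded capacity so as to minimize the total access cost in a metric network. We give a deterministic $(9/4+\varepsilon)$-approximation algorithm that respects all capacities and runs in time polynomial in the input size and $1/\varepsilon$. The original ratio was $20.5$, and the best published ratio is $1+2e\approx 6.44$. The algorithm is an ascending auction whose bids are financed by a solution of the natural linear program. It shows that the integrality gap of this program, known to be at least $2$, is at most $9/4$.

The same ratio holds with costs for placing copies, and for matroid median. It also holds for objects of arbitrary lengths, provided each node may exceed its capacity by less than the length of the largest object.

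## 1 Introduction

Caches that serve each other's requests must agree on what each of them stores. Every object benefits from copies near its readers, but all objects compete for the same space. Baev and Rajaraman [1] formalized this as the *data placement problem* and gave the first constant-factor approximation algorithm for it.

**Overview of the model.** The nodes of the network form a metric space. Each node has a storage capacity and a demand for each object, and a request is served by the nearest copy. We seek a placement of minimum total access cost. Neither the metric nor the demands are restricted.

**Overview of the results.** Section 4 gives a $(9/4+\varepsilon)$-approximation algorithm for uniform-length objects. The guarantee is relative to the natural linear program, against which no ratio below $2$ is possible (Section 3). Section 5 extends it to placement costs, to non-uniform lengths with the additive capacity allowance of [1], and to matroid median.

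In the algorithm, objects bid for storage and evict one another. The difficulty is that an object may lose any copy at any time, while the copies it bought later must remain paid for. We finance the bids from a fractional solution. Each request receives $9/4$ times its fractional cost, and each fractional copy receives the current price of the space it occupies. A fractional copy splits this money over a window of distance scales. One part goes irrevocably to the requests, and the rest rewards purchases that bring the object closer. The Cauchy–Schwarz inequality reduces the analysis to an inequality in two real variables. We prove that inequality by convexity and a finite list of evaluations, all of which are tabulated.

**Related work.** The ratio $20.5$ of [1] was improved to $10$ by Baev, Rajaraman and Swamy [2]. Swamy [13] obtained $8$ through a reduction to matroid median, for which Krishnaswamy, Li and Sandeep [10] later obtained $7.081$. Etesami [7] recently achieved $1+2e$ by rounding a multiscale flow. Better ratios are known for the special case of $k$-median [6, 12], which has only one cardinality constraint.

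Several of our ingredients have earlier sources.

- Ascending auctions for assignment go back to Kelso and Crawford [9] and Bertsekas [3].
- Charging an element its marginal value on arrival, and keeping this charge after later deletions, is used by Chakrabarti and Kale [5].
- Clients offer their savings to a new facility in the algorithm of Jain, Mahdian and Saberi [8], and our reaches resemble the radii of Mettu and Plaxton [11].
- Letting a new copy draw on nearby fractional copies was suggested by the iterative rounding of Byrka et al. [4].

## 2 Problem definition

There are $n$ nodes with a metric $c$, and $k$ objects of unit length. Node $i$ has an integer capacity $\mathit{Size}(i)$, and node $j$ has demand $w(j,\alpha)\ge0$ for object $\alpha$. A *placement* assigns to each object $\alpha$ a nonempty set $S_\alpha$ of nodes, with each node $i$ in at most $\mathit{Size}(i)$ of the sets. Its cost is $\sum_{j,\alpha}w(j,\alpha)\,c(j,S_\alpha)$. Here $c(j,S)$ is the distance from $j$ to $S$, and $c(j,\emptyset)=\infty$. We assume that every object has positive total demand, since a negligible demand can be added otherwise.

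The natural relaxation is

$$
\begin{aligned}
\min\ &\sum_{i,j,\alpha}w(j,\alpha)\,c(i,j)\,x(i,j,\alpha)\\
\text{subject to }\ &\sum_i x(i,j,\alpha)=1,\qquad 0\le x(i,j,\alpha)\le y(i,\alpha)\le 1,\qquad \sum_\alpha y(i,\alpha)\le \mathit{Size}(i).
\end{aligned}\tag{2.1}
$$

Let $(x,y)$ be an optimal solution and $C^*$ its value. We write $a^+=\max\{a,0\}$.

## 3 Limits of approximability

The problem is MAXSNP-hard [1]. The standard star example for $k$-median also shows that the integrality gap of (2.1) is at least $2$.

Take a star with $r+1$ leaves, unit edges and unit capacities. One object has unit demand at every leaf, and two other objects have negligible demand. The first object has at most $r$ copies, so every placement costs at least $2$. Fractionally, it can take $1/r$ of the center and $1-1/r$ of each leaf, at cost $1+1/r$.

## 4 A (9/4 + ε)-approximation algorithm for uniform-length objects

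Fix $0<\varepsilon\le 1$ and put

$$\rho=\frac94,\qquad \kappa=0.575,\qquad \gamma=\frac1{\ln(5/2)}=1.09135\ldots,\qquad \eta=\frac{\varepsilon C^*}{3nk}.$$

If $C^*=0$, instead take $\eta>0$ such that $3nk\eta$ is below the smallest positive term that can occur in the cost.

The algorithm solves (2.1), starts with all nodes empty, and repeats the following steps.

1. Determine the price of storage from the bids of the stored copies.
2. For each object, *refresh* the budgets and pools that define the value of a set of copies.
3. If some new copy adds enough value to cover its price, buy one such copy and return to Step 1. Otherwise stop.

**THEOREM 1.** *For metric data placement with uniform-length objects, the algorithm returns a placement of cost at most $(9/4+\varepsilon)C^*$. It is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. Consequently, the integrality gap of (2.1) is at most $9/4$.*

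Sections 4.1 to 4.3 specify the three steps. Sections 4.4 and 4.5 analyze the final state, and Section 4.6 proves the theorem.

### 4.1 Prices

Every stored copy carries a *bid*. The price $\pi(i,\alpha)$ is $0$ if node $i$ has free space, and is the smallest bid at $i$ otherwise. When $\alpha$ buys a copy at $i$, the copy receives the bid $\pi(i,\alpha)+\eta$. If $i$ was full, a copy with the smallest bid is evicted. Only pairs with $y(i,\alpha)>0$ are ever bought.

We use only three properties of this rule, all immediate.

- **(P1)** Prices never decrease.
- **(P2)** After a copy is evicted, its price is at least its last bid.
- **(P3)** The bids of the stored copies sum to at least $\sum_{i,\alpha}y(i,\alpha)\pi(i,\alpha)$.

### 4.2 Budgets and pools

Fix an object $\alpha$ and abbreviate its data by $w_j$, $x_{ij}$ and $y_i$. A *site* is a node $i$ with $y_i>0$, and a *client* is a node $j$ with $w_j>0$. Let $S$ be the set of sites that currently store $\alpha$. Put

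$$p_i=\pi(i,\alpha)+3\eta,\qquad W=\sum_jw_j,\qquad C_\alpha=\sum_{i,j}w_j\,c(i,j)\,x_{ij}.$$

For $T>0$, let $\mu_T$ be the probability measure with density $\gamma/z$ on $(2T/5,T)$, and let $\mu_0=0$. Each site $i$ has a *reach* $T_i$. For each client $j$ it also has a *claim* function $q_{ij}(z)$, defined for $z>0$. All of these are initially zero. They determine the *budget* of $j$ and the *pool* of $i$:

$$B_j=\sum_i x_{ij}\Big(\rho\, c(i,j)+\int q_{ij}\,d\mu_{T_i}\Big),\qquad P_i(z)=p_i-\sum_jw_jq_{ij}(z).$$

Define

$$g(z,d,X)=\max\Big\{0,\ \min\{z-2d,\ \kappa X-d\},\ z-\tfrac{13}4d\Big\}.$$

For a *level* $\theta\ge0$ and a node $v$, put $X_v=\min\{c(v,S),\theta\}$. Note that $|X_i-X_j|\le c(i,j)$. A *refresh at level* $\theta$ performs the following updates for all sites $i$ and clients $j$:

$$T_i\leftarrow\max\{T_i,X_i\},\qquad q_{ij}(z)\leftarrow\max\{q_{ij}(z),\,g(z,c(i,j),X_j)\}\quad\text{for }0<z<X_i .$$

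The level is *safe* if this leaves every pool nonnegative everywhere. Level $0$ is safe, and so is any level below a safe one.

Step 2 refreshes at the largest safe multiple of $\Delta=\eta/(2W)$. If $S=\emptyset$, the last term of $g$ makes all large levels unsafe. If all levels are safe, we therefore have $S\neq\emptyset$, and we use a multiple of $\Delta$ exceeding the diameter. We call such a refresh *complete*; it has $X_v=c(v,S)$ for all $v$. By (P1), the pools are nonnegative at all times.

**LEMMA 4.1.** *The following hold at all times, where $d=c(i,j)$.*

(a) *$q_{ij}(z)\ge g(z,d,T_i-d)$ for $0<z<T_i$.*

(b) *$\int q_{ij}\,d\mu_T\le\int q_{ij}\,d\mu_{T_i}$ for $T\le T_i$. In particular, budgets never decrease.*

(c) *$q_{ij}(z)\le\max\{0,\ \min\{z-2d,B_j-d\},\ z-\frac{13}4d\}$ for all $z$.*

**Proof:** When $T_i$ received its value, we had $X_j\ge T_i-d$. This gives (a).

For (b), map each $z'\in(2T/5,T]$ to the unique $z=(5/2)^hz'$ in $(2T_i/5,T_i]$ with $h\ge0$ an integer. This map carries $\mu_T$ to $\mu_{T_i}$. If $h\ge1$, then (a) gives $q_{ij}(z)\ge(2z/5-2d)^+\ge(z'-2d)^+\ge q_{ij}(z')$.

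For (c), it suffices to show that $B_j\ge\kappa X_j$ after every refresh. Scale lengths so that $X_j=1$. We show that $\rho d+\int q_{ij}\,d\mu_{T_i}\ge\kappa$ for every site $i$.

This is clear if $d\ge0.26$. Otherwise, $X_i\ge1-d$ and (b) bound the left side from below by

$$\rho d+\gamma\int_{0.4}^1 g\big(v(1-d),d,1\big)\,\frac{dv}v .$$

Replace $g$ by its first term on $[0.4,v_1]$, its second on $[v_1,v_2]$, and its third on $[v_2,1]$. The resulting lower bound is concave in $d$, so it suffices to evaluate it at the endpoints of the following ranges.

| range of $d$ | $(v_1,v_2)$ | lower bounds at the two endpoints |
|---|---|---|
| $[0,\,0.1]$ | $(0.4,\,0.8)$ | $0.616,\ 0.582$ |
| $[0.1,\,0.18]$ | $(0.4,\,1)$ | $0.580,\ 0.578$ |
| $[0.18,\,0.26]$ | $(0.5,\,1)$ | $0.577,\ 0.595$ |

All six values exceed $\kappa$. ∎

### 4.3 Purchases

The *value* of a set $S'$ of sites is

$$V(S')=\sum_jw_j\big(B_j-c(j,S')\big)^++\sum_iy_i\int_{z\ge c(i,S')}P_i\,d\mu_{T_i}.$$

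Since the pools are nonnegative, $V$ is monotone and submodular, with $V(\emptyset)=0$. Since $x_{ij}\le y_i$,

$$V(S')\ \le\ \sum_jw_jB_j+\sum_iy_i\int P_i\,d\mu_{T_i}\ \le\ \rho C_\alpha+\sum_iy_ip_i. \tag{4.1}$$

The *gain* of a site $s$ is $V(S\cup\{s\})-V(S)$. Step 3 computes each gain to within $\eta/2$ and buys a copy whose estimated gain is at least $p_s-3\eta/2$. Thus a purchased copy has gain at least its bid $p_s-2\eta$. When the algorithm stops, every gain is at most $p_s-\eta$.

**LEMMA 4.2.** *At all times and for every $S'\subseteq S$, the bids of the copies in $S'$ sum to at most $V(S')$.*

**Proof:** A purchase preserves the statement by submodularity, and an eviction preserves it trivially. A price increase cannot decrease $V(S')$.

It remains to consider a refresh. Budgets do not decrease. The claims at $i$ change only for $z<X_i\le c(i,S')$. If $T_i$ changes, its new value is at most $c(i,S')$, so the term of $i$ in $V(S')$ is zero both before and after. Hence $V(S')$ does not decrease. ∎

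**LEMMA 4.3.** *The algorithm runs in time polynomial in the input size and $1/\varepsilon$.*

**Proof:** Just before a purchase, sum (4.1) over all objects, including the new copy in the buyer's set. By Lemma 4.2, the existing bids plus the gain of the new copy total at most $\rho C^*+\sum y(i,\alpha)\pi(i,\alpha)+3nk\eta$. By (P3), the new bid is therefore at most $\rho C^*+3nk\eta$. By (P1) and (P2), successive bids for the same pair $(i,\alpha)$ increase by at least $\eta$. So there are $O(n^2k^2/\varepsilon)$ purchases.

Each claim is piecewise linear, with polynomially many pieces whose coefficients are rationals of polynomial size. Safety can thus be tested exactly, and the level is found by binary search. Each gain is a rational combination of $1$ and logarithms of rationals, so it can be computed to the required accuracy. ∎

### 4.4 An inequality for a single site

The next lemma describes what one site at distance $d$ contributes to a client with $X_j=1$. It holds the rest of the numerical work.

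**LEMMA 4.4.** *Let $0\le d\le4/9$ and $U=1-d$. Suppose that a reach $T\ge U$ and a claim $q$ satisfy Lemma 4.1(a) and (b). Put*

$$G=\int_{z\ge U}q\,d\mu_T,\qquad \bar d=\min\{d,\tfrac25\},\qquad A=U-\tfrac53\big(d-\tfrac25\big)^+ .$$

*Then there are $m,b\ge0$ such that*

(i) *$\mu_T\big((d+t,U)\big)\ge m-bt$ for $0\le t\le 2/5$;*

(ii) *$Ab\le\frac65(1+\bar d b)$;*

(iii) *$\displaystyle \sigma:=Am+G+\rho d-1-\frac{(Ab+6\bar d m)^2}{24(1+\bar d b)}\ \ge\ 0$.*

**Proof:** If $T>5U/2$, Lemma 4.1(b) allows us to use the numbers obtained for $T=5U/2$. So assume $T\le5U/2$. Put $M=\gamma\ln(T/U)\in[0,1]$ and $m=1-M$. Then

$$\mu_T\big((d+t,U)\big)\ge\min\Big\{m,\ \gamma\ln\frac U{d+t}\Big\}.\tag{4.2}$$

We always replace $G$ by a lower bound from Lemma 4.1(a). We also use the following *interpolation bound*: if $f''\le K$ on an interval of length $h$, where $K\ge0$, then $f$ is at least its smaller endpoint value minus $Kh^2/8$.

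**Case 1: $d\le7/60$.** Take $b=(9.55d-2.5M)^+$. Then $b<6/5$, which gives (ii). The function $m+\gamma\ln((d+t)/U)$ is at most $3.5\gamma d-M\le 2b/5$ at $t=2/5$, and its slope on $[0,2/5]$ exceeds $b$. It is therefore at most $bt$, which gives (i).

The last term of $g$ gives

$$G\ge\gamma(T-U)-\tfrac{13}4dM. \tag{4.3}$$

Since $\gamma(T-U)\ge UM+UM^2/(2\gamma)$, it follows that

$$\sigma\ge1.25d-3.25dM+0.4M^2-(b+6d)^2/24 .$$

If $b>0$, this is at least $d(1.25-10.08d-0.011M)\ge0$. If $b=0$, minimizing over $M$ gives at least $d(1.25-8.2d)\ge0$.

**Case 2: $7/60\le d\le4/15$.** Since $\ln(U/a)\ge2(U-a)/(U+a)$ for $0<a\le U$, condition (i) holds whenever $b$ is at least

$$b_0(d,M)=\Big(\sup_{0<t\le2/5}\ \frac1t\Big[m-\frac{2\gamma(1-2d-t)}{1+t}\Big]\Big)^+ .$$

The supremum is attained where $t/(1+t)=\min\big\{2/7,\ \sqrt{1-(m+2\gamma)/(4\gamma U)}\big\}$.

Let $b$ equal $b_0$ at the grid points of Table 1, and interpolate bilinearly between them. Since $b_0$ is convex, $b\ge b_0$. The function $b$ is largest at $M=0$, where its grid values, in increasing order of $d$, are at most $1.08$, $1.47$, $1.86$ and $2.74$. These give $b(1-2.2d)\le1.2$, which is (ii).

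For $d\le1/6$ we bound $G$ by (4.3). For $d\ge1/6$ we use

$$G\ge\gamma\int_U^T\min\{z-2d,\ \Pi\}\,\frac{dz}z,\qquad \Pi=\kappa T-(1+\kappa)d. \tag{4.4}$$

*Table 1: lower bounds on $1000\,\sigma$ in Case 2.*

| $M$ | $0$ | $1/8$ | $1/4$ | $3/8$ | $1/2$ | $5/8$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| $d=7/60$, using (4.3) | 45 | 41 | 44 | 54 | 69 | 98 | 150 | 329 |
| $d=1/6$, using (4.3) | 43 | 29 | 22 | 22 | 30 | 46 | 73 | 197 |
| $d=1/6$, using (4.4) | 43 | 21 | 8 | 7 | 20 | 43 | 76 | 203 |
| $d=13/60$, using (4.4) | 45 | 21 | 7 | 6 | 17 | 39 | 67 | 159 |
| $d=4/15$, using (4.4) | 20 | 25 | 11 | 5 | 11 | 25 | 47 | 115 |
| *needed* | 7 | 7 | 5 | 5 | 6 | 6 | 23 | 23 |

First fix a grid value of $M$ and vary $d$ between consecutive rows. Both bounds on $G$ are concave in $d$; for (4.4), substitute $z=vU$. Write $N=Ub+6dm$ and $\nu=N/(1+db)$, and let $b'\ge0$ be the slope of $b$. The function $(N,Z)\mapsto N^2/Z$ is convex for $Z>0$, while $N''=-2b'$ and $(1+db)''=2b'$. Hence

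$$\sigma''\le b'\,(\nu/6+\nu^2/12).$$

For $M\ge1/4$ we have $b'\le7.8$ and $\nu\le1.7$, so interpolation loses at most $0.0013$. For $M\le1/8$ we have $b'\le17.6$ and $\nu\le2.2$, so it loses at most $0.0043$.

Next fix $d$ and vary $M$ between consecutive columns. The subtracted fraction in $\sigma$ is convex, so only $G$ matters. The second derivative of the bound (4.4) with respect to $\ln T$ is at most

$$\gamma\kappa T\Big(2+\ln\frac T{\Pi+2d}\Big). \tag{4.5}$$

For either bound on $G$, this gives $\partial^2\sigma/\partial M^2\le1.1\,(5/2)^M$. The last row of Table 1 bounds the sum of the two interpolation losses on the cells adjacent to each column. This proves (iii).

**Case 3: $4/15\le d\le4/9$.** Divide all lengths, and also $\sigma$, by $d$. Now $d=1$ and $5/4\le U\le11/4$, and the former unit of length is $X=U+1$.

Let $T_0=(1+\kappa)/\kappa=63/23$. If $T<T_0$, replace $T$ by $T_0$ in the definitions of $m$ and $\Pi$. This lowers $m$, so (4.2) remains valid, and it makes $\Pi=0$. We may thus assume that $T\ge T_0$ and

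$$m=\gamma\ln\frac{5U}{2T},\qquad G=\gamma\int_{\max\{U,2\}}^T\min\{z-2,\ \Pi\}\,\frac{dz}z .$$

Take $b=QX$ with $Q\ge0$. Let $t_0=1$ if $U\le2$, and $t_0=3/2$ otherwise. Condition (i) holds provided that

$$Qt\ge\gamma\ln\frac{5(1+t)}{2T}\qquad\text{for }0\le t\le t_0. \tag{4.6}$$

Indeed, (i) only concerns $t\le 2X/5\le3/2$, and if $U\le2$ and $t>1$ then $m-Qt\le0$.

The values of $Q$ in Table 2 satisfy (4.6). To check this, it suffices to test $t=\min\{t_0,\gamma/Q-1\}$. Between columns we interpolate $Q$ linearly in $\ln T$, which preserves (4.6). Since $Q\le0.69$, condition (ii) holds.

For $U\ge3/2$ we have

$$\sigma=Um+G+\frac54-U-\frac{(UQX+6m)^2}{24X(1+Q)} .$$

We bound this formula on the whole rectangles of Table 2, including points with $m\notin[0,1]$.

*Table 2: the values of $Q$, and lower bounds on $1000\,\sigma$, in Case 3.*

| $T$ | $T_0$ | $3$ | $3.3$ | $3.6$ | $4$ | $4.5$ | $5.4$ | $7$ |
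|---|---|---|---|---|---|---|---|---|
| **$Q$ for $U\le2$** | .69 | .56 | .455 | .36 | .245 | .12 | 0 | |
| $U=1.5$ | 51 | 40 | 34 | 40 | 60 | 97 | 197 | |
| $U=1.75$ | 28 | 21 | 18 | 26 | 52 | 98 | 208 | |
| $U=2$ | 26 | 25 | 22 | 32 | 60 | 109 | 217 | |
| **$Q$ for $U>2$** | .69 | .56 | .467 | .402 | .325 | .24 | .11 | 0 |
| $U=2$ | 26 | 25 | 17 | 16 | 34 | 83 | 221 | 587 |
| $U=2.25$ | 44 | 36 | 26 | 21 | 35 | 79 | 210 | 560 |
| $U=2.5$ | 78 | 63 | 35 | 20 | 29 | 68 | 190 | 514 |
| $U=2.75$ | 126 | 108 | 65 | 30 | 22 | 55 | 166 | 461 |
| *needed* | 13 | 14 | 14 | 16 | 20 | 42 | 99 | 99 |

Fix $T$. Expanding the square and using $(m^2/X)''\ge-2\gamma m/(U^2X)$ gives

$$\frac{\partial^2\sigma}{\partial U^2}\le\frac\gamma U+\frac{\gamma(U-2)^+}{U^2}+\frac{3\gamma m^+}{U^2X}\le0.95 .$$

Here the first two terms sum to at most $0.73$, and the third is at most $0.21$.

Now fix $U$. Between columns the subtracted fraction is convex in $\ln T$, so (4.5) gives $\partial^2\sigma/\partial(\ln T)^2\le1.54\,T$. The last row of Table 2 again bounds the total interpolation loss. This proves (iii) for $U\ge3/2$, and also shows that $\sigma\ge0.028$ when $U=3/2$.

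Finally, let $5/4\le U\le3/2$. Then $A=5U/3-1$ and

$$\sigma=Am+G+\frac54-U-\frac{X(AQ+2.4m)^2}{24(1+0.4XQ)} .$$

Keep $T$ and $Q$ fixed and increase $U$ to $3/2$. Throughout, $G$ is constant and $m\ge0$. Also $AQ\ge3(U-1)Q\ge3m$, by (4.6).

The factor $X/(1+0.4XQ)$ is increasing and at least $2.25/(1+0.9Q)$. The derivative of $AQ+2.4m$ is at least $1.74(1+0.9Q)$. So the subtracted fraction has derivative at least $0.32(AQ+2.4m)\ge5m/3$. Hence $\partial\sigma/\partial U\le\gamma A/U-1<0.092$, and $\sigma\ge0.028-0.092/4>0$. ∎

### 4.5 Offers

Consider an object in the final state, and let $\theta^*$ be the level of its last refresh. For a level $\theta\le\theta^*$ and a client $j$, define

$$h_j(t)=\max\{0,\ \min\{X_j,B_j\}-t,\ X_j-\rho t\}.$$

By Lemma 4.1(c),

$$q_{ij}(z)\le h_j(c(i,j))\qquad\text{for }z<X_i. \tag{4.7}$$

For a real function $\varphi$ on $[0,\infty)$, and with $d_i=c(i,j)$, define

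$$(F_j\varphi)(t)=\big(\min\{X_j,B_j\}-t\big)^++\sum_ix_{ij}\int_{d_i+t<z<X_j-d_i}\big(\varphi(d_i)-q_{ij}(z)\big)^+d\mu_{T_i}.$$

Informally, suppose that every price is high enough to cover an offer of $\varphi(\text{distance})$ from $j$. Then $F_j\varphi(t)$ is the share of $j$ in the gain of a site at distance $t$.

The operator $F_j$ is monotone in $\varphi$ and in $\theta$. It satisfies $F_j(\varphi-\delta)\ge F_j\varphi-\delta$ for every constant $\delta\ge0$.

**LEMMA 4.5.** *For every level $\theta\le\theta^*$ and every client $j$, there is a bounded function $\psi_j$ with $h_j\le\psi_j\le F_j\psi_j$.*

**Proof:** If $X_j\le B_j$, take $\psi_j(t)=(X_j-t)^+$. Otherwise scale lengths so that $X_j=1$, and write $\mathbb E$ for the average over sites with weights $x_{ij}$. The last refresh ensures that $T_i\ge1-d_i$, and that $q_{ij}(z)\ge g(z,d_i,1)$ for $z<1-d_i$.

For each site with $d_i\le4/9$, take $m$ and $b$ from Lemma 4.4. For the other sites take $m=b=0$. Conditions (i) to (iii) hold for them too, since $\rho d_i\ge1$. Put $D=Am+G+\rho d-1$ and

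$$Y=\frac{\mathbb E[Ab]}{1+\mathbb E[\bar d b]}.$$

By (ii), $Y\le6/5$. By (iii) and the Cauchy–Schwarz inequality,

$$24\,\mathbb E[Ab]\,\mathbb E[\bar d m]\ \le\ \big(\mathbb E[Ab+6\bar d m]\big)^2\ \le\ 24\,\mathbb E[D]\,\big(1+\mathbb E[\bar d b]\big).$$

Hence $\mathbb E[D]\ge Y\,\mathbb E[\bar d m]$.

Define

$$\varphi(t)=1-t-Y\min\{t,\tfrac25\}-\tfrac53\big(t-\tfrac25\big)^+\qquad\text{for }0\le t\le\tfrac49,$$

and $\varphi(t)=0$ for $t>4/9$. On $[0,4/9]$ this function is concave, with $\varphi(0)=1$ and $\varphi(4/9)\ge0$. Thus $\varphi(t)\ge(1-\rho t)^+$ for all $t$. At a site with $d\le4/9$ we have $\varphi(d)=A-Y\bar d$, so $\mathbb E[b\,\varphi(d)]=Y$.

Let

$$R(t)=B_j+\mathbb E\int_{d+t<z<1-d}\big(\varphi(d)-q(z)\big)^+d\mu_T ,$$

so that $F_j\varphi(t)\ge R(t)-t$. For $t\le2/5$, the definition of $B_j$ and condition (i) give

$$R(t)\ \ge\ \mathbb E\big[\rho d+G+(m-bt)\varphi(d)\big]\ =\ 1+\mathbb E[D]-Y\,\mathbb E[\bar d m]-Yt\ \ge\ 1-Yt .$$

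Now let $t$ grow from $2/5$ to $4/9$. Each point $z$ that leaves the integral has $q(z)\ge z-2d\ge2/5-d$, because $\kappa\geq 4/9$. There the integrand is at most $3/5$ and the density is at most $5\gamma/2$. So $R$ decreases at rate at most $3\gamma/2<5/3$.

It follows that $F_j\varphi\ge\varphi$ everywhere. The function $\psi_j(t)=\max\{\varphi(t),(B_j-t)^+\}$ has the required properties. ∎

**LEMMA 4.6.** *The last refresh is complete. At level $\theta^*$, every site $i$ satisfies*

$$\sum_jw_j\,\psi_j(c(i,j))\le p_i-\eta. \tag{4.8}$$

**Proof:** Fix a level $\theta\le\theta^*$. Suppose that functions $\varphi_j\ge h_j$ satisfy $\sum_jw_j\varphi_j(c(i,j))\le p_i$ at every site $i$. By (4.7),

$$P_i(z)\ge\sum_jw_j\big(\varphi_j(c(i,j))-q_{ij}(z)\big)^+\qquad\text{for }z<X_i. \tag{4.9}$$

The gain of a site $s$ is at least

$$\sum_jw_j\big(\min\{X_j,B_j\}-c(s,j)\big)^++\sum_iy_i\int_{c(i,s)<z<X_i}P_i\,d\mu_{T_i}.$$

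We have $c(i,s)\le c(i,j)+c(s,j)$, $X_i\ge X_j-c(i,j)$ and $y_i\ge x_{ij}$. Since every gain is at most $p_s-\eta$, we conclude that

$$\sum_jw_j\,(F_j\varphi_j)(c(s,j))\le p_s-\eta\qquad\text{for every site }s. \tag{4.10}$$

We now prove (4.8) at the levels $0,\Delta,\dots,\theta^*$ by induction. At level $0$ all $\psi_j$ vanish. Let $\psi^-_j$ be the functions of the preceding level, and for $\delta\ge0$ put

$$\varphi_j^\delta=\max\{\psi^-_j+\Delta,\ \psi_j-\delta\}.$$

At the current level, $\varphi^\delta_j\ge h_j$ and $F_j\varphi_j^\delta\ge\varphi_j^\delta-\Delta$.

The quantity $\max_i\big(\sum_jw_j\varphi_j^\delta(c(i,j))-p_i\big)$ is continuous in $\delta$. It is negative for large $\delta$, by the induction hypothesis and $W\Delta<\eta$. If it were zero for some $\delta$, then (4.10) would apply and would bound it by $W\Delta-\eta<0$. So it is negative at $\delta=0$. We may therefore apply (4.10) to the functions $\psi_j$, and $\psi_j\le F_j\psi_j$ gives (4.8).

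Finally, consider a refresh at level $\theta^*+\Delta$. Recall that $\kappa X_j\le B_j$, from the proof of Lemma 4.1(c). Together with that lemma, this shows that every claim value the refresh touches would be at most $h_j(c(i,j))+\Delta$, with $h_j$ taken at level $\theta^*$. By (4.8), level $\theta^*+\Delta$ is safe. By the choice of $\theta^*$, the last refresh was complete. ∎

### 4.6 Putting it all together

By Lemma 4.6, every object is stored, and $X_v=c(v,S)$ at level $\theta^*$. Lemma 4.5 at $t=0$ gives $c(j,S)\le F_j\psi_j(0)$. Combining this with (4.9) for the functions $\psi_j$, we obtain

$$\sum_jw_j\big(c(j,S)-B_j\big)^+\le\sum_iy_i\int_{z<c(i,S)}P_i\,d\mu_{T_i}.$$

Now use the identity $c+(B-c)^+=B+(c-B)^+$ and the second inequality of (4.1):

$$\sum_jw_j\,c(j,S)+V(S)\ \le\ \sum_jw_jB_j+\sum_iy_i\int P_i\,d\mu_{T_i}\ \le\ \rho C_\alpha+\sum_iy_ip_i. \tag{4.11}$$

Sum (4.11) over all objects. By Lemma 4.2 and (P3), the values $V(S)$ total at least $\sum y(i,\alpha)\pi(i,\alpha)$. The prices cancel, and the cost is at most

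$$\rho C^*+3nk\eta=(9/4+\varepsilon)\,C^* .$$

If $C^*=0$, the choice of $\eta$ forces the cost to be zero. Capacities are respected at all times, and Lemma 4.3 bounds the running time. There are finitely many placements, so letting $\varepsilon\to0$ bounds the integrality gap by $9/4$. This completes the proof of Theorem 1. ∎

## 5 Generalizations

### 5.1 Modeling additional costs

Suppose that storing $\alpha$ at $i$ costs $f(i,\alpha)\ge0$. Add $\sum f(i,\alpha)y(i,\alpha)$ to the objective of (2.1), and split its optimum as $C^*=C^*_{\rm access}+C^*_{\rm place}$. Run the algorithm with $p_i=f(i,\alpha)+\pi(i,\alpha)+3\eta$ and the same rule for bids.

The gain of a purchased copy now covers its bid plus its placement cost, so Lemma 4.2 holds for these sums. The proof of Lemma 4.3 still bounds each bid by $\rho C^*+3nk\eta$. Summing (4.11) bounds the total cost by

$$\tfrac94\,C^*_{\rm access}+C^*_{\rm place}+\varepsilon C^*. \tag{5.1}$$

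### 5.2 Non-uniform object lengths

Let object $\alpha$ have length $\ell_\alpha>0$, and absorb this factor into its demands. The capacity constraint becomes $\sum_\alpha\ell_\alpha y(i,\alpha)\le\mathit{Size}(i)$. Some extra capacity is necessary for any approximation unless P = NP [1].

**THEOREM 2.** *Consider metric data placement with arbitrary object lengths and placement costs, and suppose that the relaxation is feasible. In time polynomial in the input size and $1/\varepsilon$, one can find a placement of cost at most (5.1) in which every node $i$ stores total length less than $\mathit{Size}(i)+\max_\alpha\ell_\alpha$.*

**Proof:** Only the rule of Section 4.1 changes. The *density* of a copy is its bid divided by its length. Let $\lambda_i=0$ if the length stored at $i$ is below $\mathit{Size}(i)$, and let $\lambda_i$ be the smallest density at $i$ otherwise. Set $\pi(i,\alpha)=\ell_\alpha\lambda_i$.

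After a purchase at $i$, repeatedly evict a copy of smallest density, as long as the remaining length would be at least $\mathit{Size}(i)$. This maintains the stated bound on the stored length.

A new copy has density above $\lambda_i$, and a full node stays full. This gives (P1) and (P2). The bids at $i$ sum to at least $\lambda_i\mathit{Size}(i)$, which gives (P3). ∎

### 5.3 Matroid constraints

In matroid median there is a single object, whose set of locations must be independent in a given matroid. The relaxation requires $y$ to lie in the matroid polytope.

**THEOREM 3.** *Given an independence oracle, metric matroid median with opening costs has a deterministic algorithm with guarantee (5.1). It runs in time polynomial in the input size and $1/\varepsilon$.*

**Proof:** We use the prices familiar from auctions for matroid intersection; see, for example, [14]. Let $S_t$ be the set of stored copies with bid at least $t$. Let $\pi(i)$ be the largest $t$ for which $S_t$ spans $i$, or $0$ if there is none. If a purchase creates a circuit, evict a member of that circuit with the smallest bid.

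The span of each $S_t$ only grows, which gives (P1) and (P2). Moreover,

$$\sum_iy_i\pi(i)=\int_0^\infty y(\operatorname{span}S_t)\,dt\le\int_0^\infty|S_t|\,dt ,$$

and the right side is the sum of the bids. This is (P3). ∎

## 6 Concluding remarks

The integrality gap of (2.1) lies between $2$ and $9/4$, and we do not determine it. Lemma 4.4 has little slack, so a substantially smaller ratio would need a different analysis or a different way of financing the bids. It would also be useful to avoid solving the linear program, since the auction uses it only to set the initial budgets and the weights of the sites.
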